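# On the nonlinear rank of recurrent encoder-decoder architectures: a dimension-free Eckart–Young theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder-decoder passes everything it retains about its input through one coding vector. For a linear target, the size this vector needs is read off from singular values. Li, Jiang & Li (2022) saw similar behaviour in nonlinear experiments and suggested that nonlinear targets have an implicit rank. We identify this rank for smooth targets with Gaussian inputs. Linearise the target at each input, take the Eckart–Young error of the linearisation, and average over inputs. We prove that this purely local quantity bounds the best mean-square error of a stable encoder-decoder from both sides. For every smooth target the two have the same polynomial rate of decay, and for analytic targets the comparison loses only logarithmic factors. No constant depends on the length or dimension of the sequences. The equivalence fails at every finite order of smoothness. The main tool is a sharp Gaussian small-ball inequality for holomorphic maps.

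## 1 Introduction

A recurrent encoder-decoder compresses an input sequence into a coding vector and generates the output sequence from that vector alone (Cho et al., 2014). The basic design question is how large the vector has to be.

Li, Jiang & Li (2022) studied this question for linear targets $H_t(\boldsymbol x)=\int_0^\infty\rho(t,s)x_{-s}\,ds$. A code of size $N$ gives a sum of $N$ products of a function of $t$ and a function of $s$. This temporal product structure ties the error to the Eckart–Young tail $(\sum_{j>N}\sigma_j^2)^{1/2}$. Their last experiment, on the forced Lorenz 96 system, shows the error of a nonlinear model saturating in $N$. They attributed this to an implicit rank of the nonlinear target, which they left undefined.

There is a natural candidate. At each input $\boldsymbol x$, a nonlinear target has a linearisation with singular values $\sigma_j(\boldsymbol x)$. Put

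$$\tau_N=\Big(\mathbb E\sum_{j>N}\sigma_j(\boldsymbol x)^2\Big)^{1/2}.$$

It is not evident that $\tau_N$ says anything global. The leading singular directions turn as the input moves, and they need not be the gradients of any $N$ features. Patching the linearisations together takes a number of charts exponential in the sequence length.

We show that $\tau_N$ nevertheless determines the required code size. Let $e_N$ be the best root-mean-square error of a stable encoder-decoder with code size $N$. If a normalised target is within $\epsilon$ of a polynomial functional of degree $d$, and $L=\lceil\log(d/\epsilon)\rceil$, then

$$e_{CNdL^2}\lesssim\tau_N+\epsilon,\qquad\qquad \tau_{24NL}\lesssim\sqrt d\,L\,(e_N+\epsilon).$$

The contributions are the following.

1. We prove these direct and inverse theorems. They assume no latent state, manifold or compositional structure in the target.
2. We deduce a characterisation: a smooth target has $e_N\le N^{-\alpha+o(1)}$ if and only if $\tau_N\le N^{-\alpha+o(1)}$. Finite smoothness is not enough, and the powers of $d$ in both theorems are optimal.
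3. We show that the same local spectra bound the hidden state needed by a time-varying nonlinear recurrence.

**Organisation.** Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. The appendices contain the proofs.

**Notations.** Sequences are written in boldface. Euclidean, Hilbert space and Hilbert–Schmidt norms are all written $|\cdot|$. Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2 Related work

The functional approach to sequence modelling gives approximation rates for linear RNNs (Li et al., 2021) and linear encoder-decoders (Li, Jiang & Li, 2022). Jiang et al. (2023) survey the area and its programme of direct and inverse theorems.

Derivatives have long been used to find low-dimensional structure. For linear encoders, Zahm et al. (2020) bound the error by the eigenvalue tail of the averaged matrix $\mathbb E[DH^\top DH]$. They average before diagonalising, so their bound uses a single subspace for all inputs and can be far larger than $\tau_N$. Bigoni et al. (2022) and Nouy & Pasco (2025) allow nonlinear features. Their bounds apply to a given feature map and involve Poincaré constants of its level sets. Jacot (2023) compares the Jacobian rank of a function with the smallest bottleneck through which it factors exactly. To our knowledge, no two-sided, dimension-free comparison between approximate bottlenecks and pointwise singular values was available.

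The closest geometric results are quantitative Sard theorems (Yomdin, 1983). They cover the image of a map in terms of its Jacobian singular values. In the explicit form of Lerario et al. (2024), the constants grow exponentially with the input dimension. For finitely many Gaussian polynomials, Nourdin et al. (2013) relate exact degeneracy of the Jacobian to algebraic dependence. Kosov & Zhukova (2026) prove regularity estimates for polynomial images that are free of the input dimension. In our problem both dimensions are infinite, and the Jacobian is only approximately of low rank.

Several ideas in the proofs come from elsewhere.

- Cohen et al. (2022) turn coverings into stable codes by random projection and Lipschitz extension. We use their construction in mean square.
- Our small-ball inequality combines the heat kernel comparison on minimal submanifolds of Cheng et al. (1984) with holomorphic martingales. It was inspired by Klartag (2018), who used such martingales to bound neighbourhoods of analytic sets of fixed codimension.
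- Restricting Gaussian polynomials to random circles, and randomly fixing part of the noise, appear in Kane (2011) and Kelley & Meka (2022) respectively.
- The projection inequality in Appendix E is a form of the quantum union bound of Gao (2015).

## 3 Problem formulation

**Functional formulation with random inputs.** The input $\boldsymbol x$ is Gaussian white noise on $(-\infty,0]$. Its coordinates $\xi_0,\xi_1,\dots$ in an orthonormal basis are independent standard Gaussians. The output space is $\mathcal Y=L^2[0,\infty)$. A target $\boldsymbol H=\{H_t:t\ge0\}$ is a measurable $\mathcal Y$-valued function of $\boldsymbol x$ with

$$\|\boldsymbol H\|^2:=\mathbb E\int_0^\infty H_t(\boldsymbol x)^2\,dt<\infty .$$

We thus measure mean-square error, whereas Li, Jiang & Li (2022) take a supremum over bounded inputs. Correlated Gaussian inputs are covered by absorbing their covariance into $\boldsymbol H$.

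Expand $\boldsymbol H=\sum_{j\ge0}\boldsymbol H^{(j)}$ in Hermite polynomials of the $\xi_i$, grouped by total degree $j$. This is the Wiener series of the target. Set

$$\|\boldsymbol H\|_s^2=\sum_j(1+j)^s\|\boldsymbol H^{(j)}\|^2 .$$

If $\|\boldsymbol H\|_1<\infty$, the (Malliavin) derivative $D\boldsymbol H(\boldsymbol x)$ is a Hilbert–Schmidt operator, and $\|\boldsymbol H\|_1^2=\|\boldsymbol H\|^2+\mathbb E|D\boldsymbol H|^2$. For integer $s$, $\|\boldsymbol H\|_s^2$ is equivalent to $\sum_{a\le s}\mathbb E|D^a\boldsymbol H|^2$ (Nualart, 2006).

**Definition 3.1.** A target is *smooth* if $\|\boldsymbol H\|_s<\infty$ for all $s$. It is *analytic* if $\|\boldsymbol H^{(j)}\|$ decays exponentially in $j$. Its *effective degree* $d_\epsilon(\boldsymbol H)$ is the least $d\ge1$ with $\|\sum_{j>d}\boldsymbol H^{(j)}\|_1\le\epsilon$.

Finite Wiener series are analytic. On finite time windows, solutions of stochastic differential equations are smooth whenever the coefficients have bounded derivatives of all orders (Nualart, 2006, Section 2.2).

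**The nonlinear encoder-decoder model.** We take the continuous-time model of Li, Jiang & Li (2022) and replace the two matrices next to the coding vector by feed-forward ReLU networks $Q$ and $P$:

$$\begin{aligned}\dot h_s&=Wh_s+Ux_s,& v&=Q(h_0)\in\mathbb R^N,\\ \dot g_t&=Vg_t,& g_0&=P(v),\qquad o_t=c^\top g_t .\end{aligned}\tag{1}$$

The matrices $W$ and $V$ are stable. All widths other than $N$ are arbitrary, which isolates the role of the code. Our lower bounds hold for the following larger class.

**Definition 3.2.** A *factorisation of size $N$* is a map $\widehat{\boldsymbol H}=\mathcal D\circ\mathcal E$, where $\mathcal E$ is a square-integrable $\mathbb R^N$-valued function of $\boldsymbol x$ and $\mathcal D:\mathbb R^N\to\mathcal Y$ is Lipschitz. Its *stability constant* is

$$\kappa=\operatorname{Lip}(\mathcal D)\,(\mathbb E|\mathcal E|^2)^{1/2}.$$

Fix $\Lambda\ge5$. We write $e_N(\boldsymbol H)$ for the infimum of $\|\boldsymbol H-\widehat{\boldsymbol H}\|$ over models (1) with code size $N$ and $\kappa\le\Lambda$.

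**Remark 3.1.** Some stability condition is indispensable. Every finite set of outputs lies on a curve, so without one the choice $N=1$ would achieve every accuracy. The constant $\kappa$ is unchanged when the code is rescaled. For a code in $[-1,1]^N$, such as a tanh layer produces, $\kappa\le\sqrt N\operatorname{Lip}(\mathcal D)$.

**Proposition 3.1.** *Let $\widehat{\boldsymbol H}$ be a factorisation of size $N$ with stability constant $\kappa$. For every $\eta>0$, some model (1) with code size $N$ and stability constant at most $\kappa+\eta$ is within $\eta$ of $\widehat{\boldsymbol H}$.*

This is proved in Appendix A. All other arguments work for any separable Hilbert space $\mathcal Y$ and any finite or countable family of Gaussian coordinates.

**The local temporal product structure.** The operator $D\boldsymbol H(\boldsymbol x)$ has a kernel $\rho_{\boldsymbol x}(t,s)$, the sensitivity of the output at time $t$ to the input at time $-s$. Its proper orthogonal decomposition is

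$$\rho_{\boldsymbol x}(t,s)=\sum_j\sigma_j(\boldsymbol x)\,\varphi_{j,\boldsymbol x}(t)\,\phi_{j,\boldsymbol x}(s),\qquad\sigma_1(\boldsymbol x)\ge\sigma_2(\boldsymbol x)\ge\cdots .$$

**Definition 3.3.** For an operator $A$, let $\operatorname{tail}_N(A)=(\sum_{j>N}\sigma_j(A)^2)^{1/2}$. The *local rank profile* of $\boldsymbol H$ is

$$\tau_N(\boldsymbol H)=\big(\mathbb E\operatorname{tail}_N(D\boldsymbol H(\boldsymbol x))^2\big)^{1/2}.$$

For a linear target this is the Eckart–Young tail of $\rho$. Since $\operatorname{tail}_N(A)$ is the distance from $A$ to the operators of rank at most $N$,

$$|\tau_N(\boldsymbol H)-\tau_N(\boldsymbol H')|\le\|\boldsymbol H-\boldsymbol H'\|_1 .\tag{2}$$

## 4 Approximation results

### 4.1 Approximation rates via local temporal product structure

The first result turns low rank at individual inputs into one global code.

**Theorem 4.1.** *Let $\|\boldsymbol H\|_1\le1$ and $0<\epsilon\le e^{-2}$. Let $d\ge d_\epsilon(\boldsymbol H)$ be an integer and put $L=\lceil\log(d/\epsilon)\rceil$. For all integers $N\ge1$ and $M\ge CNdL^2$,*

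$$e_M(\boldsymbol H)\le C\big(\tau_N(\boldsymbol H)+\epsilon\big).\tag{3}$$

*Moreover, the same error bound is achieved*

1. *by rounding $\boldsymbol H(\boldsymbol x)$ to the nearest of $2^M$ fixed output sequences;*
2. *by a factorisation with code $\Pi\boldsymbol H(\boldsymbol x)$, for a linear map $\Pi:\mathcal Y\to\mathbb R^M$, and a $2$-Lipschitz decoder.*

By the second statement, the code can be taken as regular as the target itself.

The proof is in Appendix B. Its centre is the following inequality, for a polynomial map $\Psi:\mathbb C^n\to\mathbb C^p$ and a standard complex Gaussian vector $G$:

$$\mathbb E\,e^{-|\Psi(G)-\Psi(0)|^2}\ \ge\ \exp\Big(-\mathbb E\log\det\big(I+D\Psi(G)^*D\Psi(G)\big)\Big).\tag{4}$$

Equality holds for affine maps. The right side charges a logarithm for each large singular value and a square for each small one, and it does not involve $n$ or $p$.

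We apply (4) to small complex perturbations of a real input. A three-lines argument shows that such perturbations nearly preserve the local rank profile. Hence the output stays almost unchanged with a probability that is not too small. Hypercontractivity transfers this to independent pairs of inputs, which yields a covering of the outputs.

### 4.2 Inverse approximation

Conversely, a short code forces low rank at typical inputs, whatever the architecture. The model is not assumed to approximate any derivative of the target.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, every factorisation $\widehat{\boldsymbol H}$ of size $N$ with stability constant $\kappa$ satisfies*

$$\tau_{24NL}(\boldsymbol H)\le C\sqrt d\,L\,\big(\|\boldsymbol H-\widehat{\boldsymbol H}\|+(1+\kappa)\epsilon\big).\tag{5}$$

The proof is in Appendix C.

The factor $\sqrt d$ is necessary. Let $\mathsf h_d$ be the normalised Hermite polynomial, let $u_i\in\mathcal Y$ be orthonormal, and take $\boldsymbol H=(n(1+d))^{-1/2}\sum_{i=1}^n\mathsf h_d(\xi_i)u_i$. The zero model has error $(1+d)^{-1/2}$, while $\tau_k^2\to d/(1+d)$ as $n\to\infty$ for each fixed $k$.

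### 4.3 The rank of a nonlinear temporal relationship

For smooth targets, the two theorems match.

**Theorem 4.3 (Nonlinear Eckart–Young theorem).** *Let $\boldsymbol H$ be smooth with $\|\boldsymbol H\|_1\le1$. For all $\eta,A>0$ and all sufficiently large $N$,*

$$e_{\lceil N^{1+\eta}\rceil}\le C\tau_N+N^{-A},\qquad \tau_{\lceil N^{1+\eta}\rceil}\le N^\eta e_N+N^{-A}.\tag{6}$$

*In particular, for every $\alpha>0$,*

$$e_N\le N^{-\alpha+o(1)}\quad\Longleftrightarrow\quad\tau_N\le N^{-\alpha+o(1)} .$$

*If $\boldsymbol H$ is analytic, then $N^\eta$ can be replaced throughout (6) by $C'\log^3N$, with $C'$ depending on $\boldsymbol H$, $A$ and $\Lambda$.*

The proof is in Appendix D. The rank of a nonlinear target at accuracy $\epsilon$ may therefore be defined as $\min\{N:\tau_N\le\epsilon\}$. It is expressed through Jacobians at sampled inputs, with no reference to a model.

**Comparison with linear rank.** Fix $d\ge2$ and $\alpha>0$. Take disjoint blocks $I_j$ of $2^j\ge d$ coordinates and orthonormal vectors $u_S\in\mathcal Y$. Up to normalisation, let

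$$\boldsymbol H=\sum_j2^{-\alpha j}\binom{2^j}{d}^{-1/2}\sum_{S\subset I_j,\ |S|=d}\Big(\prod_{i\in S}\xi_i\Big)u_S .$$

The Jacobian of block $j$ has rank at most $2^j$ and mean-square norm $d\,4^{-\alpha j}$. Hence $\tau_N=O(N^{-\alpha})$ and $e_N\le N^{-\alpha+o(1)}$.

The output covariance of block $j$, however, has $\binom{2^j}{d}$ equal eigenvalues. Every affine decoder therefore has error at least a constant times $N^{-\alpha/d}$. Principal components of the outputs can thus miss the true exponent by an arbitrary factor.

**The role of smoothness.** No finite number of derivatives suffices for Theorem 4.3.

**Proposition 4.1.** *Let $s\ge2$ be an integer. Consider targets with $\|\boldsymbol H\|_s\le1$ and $\tau_1(\boldsymbol H)=0$. All of them satisfy $e_N\le N^{-(s-1)/2+o(1)}$, and one of them satisfies $e_N\ge N^{-s/2-o(1)}$.*

This is also proved in Appendix D. It implies that $d$ cannot be replaced by $d^{1-\eta}$ in the code size of Theorem 4.1. Such a replacement would raise the upper exponent to $(s-1)/(2-2\eta)$, which exceeds $s/2$ when $s>1/\eta$.

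### 4.4 Relation with RNNs

An encoder-decoder compresses the past once, while a recurrence compresses it at every step. Local rank controls the second task too.

Let $x_1,\dots,x_T$ be independent standard Gaussian vectors, and let $y_t=H_t(x_1,\dots,x_t)$ be square-integrable. For $1\le t<T$, define the *continuation map*

$$K_t(x_1,\dots,x_t)=\big(H_u(x_1,\dots,x_t,\,\cdot\,)\big)_{t<u\le T}.$$

It takes values in the Hilbert space of square-integrable functions of the future inputs. For a linear time-homogeneous target, the singular values of $DK_t$ are the finite-horizon Hankel singular values.

**Corollary 4.1.** *Suppose that every $K_t$ satisfies the assumptions of Theorem 4.1 with the same $\epsilon$ and $d$. For every $N\ge1$, there is a recurrence $h_t=f_t(h_{t-1},x_t)$, $o_t=g_t(h_{t-1},x_t)$ with a state of $CNdL^2$ bits such that*

$$\sum_{t\le T}\mathbb E(y_t-o_t)^2\le C\sum_{t<T}\big(\tau_N(K_t)+\epsilon\big)^2 .$$

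The constant does not depend on $T$. The maps $f_t$ and $g_t$ are measurable, and their complexity is not bounded here. The proof is in Appendix E.

## 5 Conclusion

For smooth targets with Gaussian inputs, the temporal product structure of the linearisations determines how large the coding vector must be. This gives a precise meaning to the nonlinear rank suggested by Li, Jiang & Li (2022), with direct and inverse theorems that are free of dimension.

The results concern code size and mean-square error. They do not bound the other widths in (1), and they do not address training. We do not know whether the logarithmic factors can be removed.

**Reproducibility statement.** No result relies on numerical computation. The proofs are located as follows.

| Result | Subject | Appendix |
|---|---|---|
| Proposition 3.1 | Recurrent realisation | A |
| Theorem 4.1 and (4) | Direct theorem | B |
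| Theorem 4.2 | Inverse theorem | C |
| Theorem 4.3, Proposition 4.1 | Characterisation and its limits | D |
| Corollary 4.1 | Recurrent state | E |

## A Recurrent realisation

*Proof of Proposition 3.1.* Take $W=V=-\operatorname{diag}(1,\dots,m)$, and let $U$ and $c$ be vectors of ones. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^2[0,\infty)$. So the $\sigma$-fields generated by $h_0$ increase with $m$ to that of $\boldsymbol x$, and $\mathbb E[\mathcal E\mid h_0]\to\mathcal E$ in $L^2$.

Every continuous piecewise linear map with finitely many pieces is a ReLU network (Arora et al., 2018). Such maps are dense in $L^2$ of the law of $h_0$. Thus $Q(h_0)$ can be made arbitrarily close to $\mathcal E$ in $L^2$.

For the decoder, make four changes to $\mathcal D$ (compare Cohen et al., 2022, Lemma 2.5).

1. Project it orthogonally onto $\operatorname{span}\{e^{-jt}:j\le m\}$.
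2. Mollify it.
3. Interpolate it linearly on a fine regular triangulation of a large cube.
4. Precompose it with the nearest-point projection onto that cube.

By dominated convergence, the total change in $\mathcal D\circ\mathcal E$ can be made arbitrarily small in $L^2$. Only the interpolation can increase the Lipschitz constant. That increase tends to zero with the mesh, because the mollified map is $C^2$.

Let $P(v)$ be the coefficient vector of the resulting decoder in the basis $e^{-jt}$. It is piecewise linear, hence a ReLU network. Finally, replacing $\mathcal E$ by $Q(h_0)$ changes both the output and the stability constant arbitrarily little. □

## B Approximation rates

### B.1 Preliminaries

Throughout, $X$ and $X'$ are independent standard Gaussian vectors in $\mathbb R^n$, with law $\gamma$. The vector $G$ is independent of them and has density $\pi^{-n}e^{-|z|^2}$ on $\mathbb C^n$.

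**Reduction to polynomials.** Under the assumptions of Theorem 4.1, truncate the Hermite expansion of $\boldsymbol H$ to degree $d$, to finitely many coordinates and to finitely many output directions. This gives a polynomial map $F:\mathbb R^n\to\mathbb R^p\subset\mathcal Y$ with

$$\deg F\le d,\qquad\|F\|_1\le1,\qquad\|\boldsymbol H-F\|_1\le2\epsilon .\tag{7}$$

**Hypercontractivity** (Janson, 1997, Chapter 5). Let $X$ and $\tilde X$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then

$$\|\mathbb E[a(X)\mid\tilde X]\|_{L^2}\le\|a\|_{L^{1+\varrho^2}} .\tag{8}$$

A Hilbert-valued Gaussian polynomial $F$ of degree at most $m$ satisfies $\|F\|_{L^4}\le3^{m/2}\|F\|_{L^2}$. Hence, for every event $\Omega$,

$$\mathbb E\,|F|^2\mathbf 1_\Omega\le3^m\,\mathbb P(\Omega)^{1/2}\,\mathbb E|F|^2 .\tag{9}$$

**Complex arguments.** Put $Z_y=X\cosh y+iX'\sinh y$. Each coordinate $Z$ has $\mathbb EZ^2=1$ and $\mathbb E|Z|^2=\cosh2y$, so

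$$\mathbb E\big[e^{aZ-a^2/2}\,e^{b\bar Z-b^2/2}\big]=e^{ab\cosh2y}.$$

Comparing coefficients shows that Hermite polynomials remain orthogonal at $Z_y$. Their squared norms are multiplied by $(\cosh2y)^j$ in degree $j$. For a vector-valued polynomial of degree at most $d$, it follows that

$$\mathbb E|F(Z_y)|^2\le(\cosh2y)^d\,\mathbb E|F(X)|^2\le e^{2dy^2}\,\mathbb E|F(X)|^2 .\tag{10}$$

**The log-determinant.** For a complex matrix $A$, let $\Phi(A)=\log\det(I+A^*A)$. By Cauchy–Binet, this determinant is one plus the sum of the squared moduli of all minors of $A$. So $\Phi$ is nonnegative and plurisubharmonic.

### B.2 The small-ball inequality

**Lemma B.1.** *Inequality (4) holds for every holomorphic polynomial map $\Psi:\mathbb C^n\to\mathbb C^p$.*

*Proof.* Let $\Gamma(z)=(z,\Psi(z))$ and $g=I+D\Psi^*D\Psi$. The matrix $A=D\Gamma\,g^{-1/2}$ satisfies $A^*A=I$.

Let $B$ be a complex Brownian motion in $\mathbb C^n$, normalised so that $B_1$ has the law of $G$. Solve

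$$d\zeta_t=g(\zeta_t)^{-1/2}\,dB_t,\qquad\zeta_0=0 .$$

The coefficient is smooth and bounded, so there is a global strong solution. Since $\Gamma$ is holomorphic, Itô's formula has no second-order term, and $d\Gamma(\zeta_t)=A\,dB_t$.

*Step 1: comparison with the flat heat kernel.* Fix $a\in\mathbb C^n$. Put $Y_t=\Gamma(\zeta_t)-\Gamma(a)$ and $S_t=|Y_t|^2$. Then $S_t$ has drift $n$, and its quadratic variation grows at rate $2|A^*Y_t|^2\le2S_t$.

Let $q(u,S)=(\pi u)^{-n}e^{-S/u}$. With $u=1-t$, the drift of $q(u,S_t)$ is

$$-\partial_uq+n\,\partial_Sq+|A^*Y_t|^2\,\partial_S^2q=\frac{|A^*Y_t|^2-S_t}{u^2}\,q\le0 .$$

So $q(1-t,S_t)$ is a nonnegative local supermartingale on $[0,1)$, and hence a supermartingale.

Integrate the inequality $q(1,S_0)\ge\mathbb E\,q(1-t,S_t)$ over $a$ with respect to Lebesgue measure. This gives $w(1,0)\ge\mathbb E\,w(1-t,\zeta_t)$, where

$$w(u,z)=\mathbb E_G\exp\big(-|\Psi(z+\sqrt u\,G)-\Psi(z)|^2/u\big).$$

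The function $w$ is bounded by one. It extends continuously to $u=0$, with value $\mathbb E_Ge^{-|D\Psi(z)G|^2}=1/\det g(z)$. Letting $t\to1$ and using Jensen's inequality,

$$w(1,0)\ge\mathbb E\,e^{-\Phi(D\Psi(\zeta_1))}\ge\exp\big(-\mathbb E\,\Phi(D\Psi(\zeta_1))\big).$$

*Step 2: return to the Gaussian.* Take an independent copy $B'$ of $B$ and set

$$\zeta'_t=\int_0^t\big(I-g(\zeta_s)^{-1}\big)^{1/2}dB'_s .$$

By Lévy's characterisation, $\zeta+\zeta'$ is a complex Brownian motion. Conditionally on $B$, the law of $\zeta'_1$ is invariant under multiplication by $e^{i\vartheta}$. The sub-mean-value property of $\Phi\circ D\Psi$ on circles therefore gives

$$\mathbb E\,\Phi(D\Psi(\zeta_1))\le\mathbb E\,\Phi(D\Psi(\zeta_1+\zeta_1'))=\mathbb E\,\Phi(D\Psi(G)).$$

Together with Step 1, this is (4). □

### B.3 From real to complex inputs

Fix integers $N\ge1$ and $L\ge2$, and let $k=8NL$. We replace $\operatorname{tail}_N$ by a quantity that behaves well under analytic continuation:

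$$\nu(A)=\inf\{R>0:\Phi(\sqrt k\,A/R)\le k\}.$$

For $A\ne0$, the function $\lambda\mapsto\Phi(\lambda A)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Also $\Phi(A)\le|A|^2$. It follows that $\nu$ is continuous, that $\nu(zA)=|z|\,\nu(A)$, and that $\nu(A)\le|A|$.

**Lemma B.2.**

1. *$\Phi(\sqrt k\,A/R)\le k\,(1+\nu(A)^2/R^2)$ for all $R>0$.*
2. *$\nu(A)^2\le2\operatorname{tail}_N(A)^2+e^{-2L}|A|^2$.*
3. *If $A(z)$ is holomorphic in $z\in\mathbb C$, then $\log\nu(A(z))$ is subharmonic or identically $-\infty$.*

*Proof.* (1) This is clear if $R\ge\nu(A)$. Otherwise apply $\log(1+\lambda u)\le\lambda\log(1+u)$ to each singular value, with $\lambda=\nu(A)^2/R^2\ge1$.

(2) Assume $A\neq0$, and let $R^2$ be the right side. The singular values beyond the $N$th contribute at most $k\operatorname{tail}_N(A)^2/R^2\le k/2$ to $\Phi(\sqrt kA/R)$. By concavity, the first $N$ contribute at most $N\log(1+8Le^{2L})\le4NL=k/2$.

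(3) This is the classical argument for Minkowski functionals. Let $f$ be a polynomial with $\log\nu(A)\le\operatorname{Re}f$ on the boundary of a disc. Equivalently, $\Phi(\sqrt k\,e^{-f}A)\le k$ there. By the maximum principle the same holds inside the disc. This property characterises subharmonic functions. □

**Lemma B.3.** *Let $F$ be a polynomial map of degree at most $d$ with $\|F\|_1\le1$. Set*

$$\delta^2=2\sinh^2\big((dL)^{-1/2}\big),\qquad Z=X+\delta G,\qquad b^2=2\tau_N(F)^2+e^{-2L}.$$

*Then $2/(dL)\le\delta^2\le2$, $\ \mathbb E|F(Z)|^2\le e$, and $\mathbb E\,\nu(DF(Z))^2\le e^4b^2$.*

*Proof.* The bounds on $\delta$ follow from $dL\ge2$. Let $y_0=\sqrt{L/d}$. Comparing variances shows that $Z$ has the law of $Z_{y_0/L}$. So (10) gives $\mathbb E|F(Z)|^2\le e^{2/L}\le e$.

Let $\psi(y)=\mathbb E\,\nu(DF(Z_y))^2$. Lemma B.2(2) gives $\psi(0)\le b^2$, and (10) applied to $DF$ gives $\psi(y_0)\le e^{2L}$.

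For real $a$, Lemma B.2(3) shows that

$$z\longmapsto e^{a\operatorname{Im}z}\,\nu\big(DF(X\cos z+X'\sin z)\big)^2$$

is subharmonic. By rotation invariance of $(X,X')$, its expectation is $e^{ay}\psi(y)$, where $y=\operatorname{Im}z$. A subharmonic function of $y$ alone is convex.

Choose $a$ so that $e^{ay_0}e^{2L}=b^2$. Then $e^{ay}\psi(y)\le b^2$ at both ends of $[0,y_0]$, and hence throughout. Since $b^2\ge e^{-2L}$,

$$\psi(y_0/L)\le b^2\,(e^{2L}/b^2)^{1/L}\le e^4b^2 .\qquad\square$$

### B.4 Proofs

**Proposition B.1.** *For $F$ as in Lemma B.3, there is a finite set $\mathcal C\subset\mathbb R^p$ with $\log|\mathcal C|\le CNdL^2$ and*

$$\mathbb E\operatorname{dist}(F(X),\mathcal C)^2\le C\big(\tau_N(F)^2+de^{-2L}\big).$$

*Proof.* Define a local radius $r(x)$ by $r(x)^2=b^2+\mathbb E_G\,\nu(DF(x+\delta G))^2$. Lemma B.3 gives $\mathbb E\,r(X)^2\le56b^2$.

Fix $R>0$. For $a,a'\in\mathbb C^p$, put

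$$\lambda=\frac{k}{\delta^2R^2},\qquad K(a,a')=e^{-\lambda|a-a'|^2},\qquad\theta=\frac{\delta^2}{4+\delta^2}\ge\frac1{3dL}.$$

*Step 1: nearby inputs.* Suppose $r(x)\le R$. Apply Lemma B.1 to $\Psi(z)=\sqrt\lambda\,F(x+\delta z)$, whose derivative is $\sqrt k\,DF(x+\delta z)/R$. By Lemma B.2(1),

$$\mathbb E_G\,K\big(F(x),F(x+\delta G)\big)\ge e^{-2k}.$$

Suppose also that $|F(x)|>6R$. If the two outputs are within $3R$ of each other, then $|F(x+\delta G)|\ge|F(x)|/2$. If they are not, then $K\le e^{-9k/\delta^2}\le e^{-4k}$. Hence

$$\mathbb E_G\big[|F(x+\delta G)|\,K\big(F(x),F(x+\delta G)\big)\big]\ge\tfrac14e^{-2k}|F(x)| .\tag{11}$$

*Step 2: independent inputs.* Let $\Omega\subset\{r\le R,\ |F|>6R\}$ be measurable, with $\mathbb E|F|^2\mathbf 1_\Omega\ge e^{-k}$. We claim that

$$\mathbb P\big(X,X'\in\Omega,\ |F(X)-F(X')|\le7R\big)\ge e^{-16k/\theta}.\tag{12}$$

Let $f$ be the positive multiple of $e^{-2\lambda|\cdot|^2}$ on $\mathbb C^p$ with $\int f^2=1$. Then $K(a,a')=\int f(a-u)f(a'-u)\,du$. Set

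$$\alpha_u=\mathbf 1_\Omega(X)\,|F(X)|\,f(F(X)-u),\qquad\beta_u=|F(Z)|\,f(F(Z)-u).$$

By (11), $\int\mathbb E[\alpha_u\beta_u]\,du\ge e^{-3k}/4$. By Lemma B.3, $\int\mathbb E\beta_u^2\,du\le e$. Since $k\ge16$, Cauchy–Schwarz gives

$$\int\|\mathbb E[\alpha_u\mid Z]\|_{L^2}^2\,du\ge\frac{e^{-6k}}{16e}\ge e^{-7k}.$$

The imaginary part of $Z$ is independent of $(X,\operatorname{Re}Z)$. The correlation between $X$ and $\operatorname{Re}Z$ is $\varrho=(1+\delta^2/2)^{-1/2}$, and $1/(1+\varrho^2)=\theta+(1-\theta)/2$. So (8) and interpolation give

$$\|\mathbb E[\alpha_u\mid Z]\|_{L^2}\le\|\alpha_u\|_{L^1}^{\theta}\,\|\alpha_u\|_{L^2}^{1-\theta}.$$

Apply Hölder's inequality in $u$, and use $\int\|\alpha_u\|_{L^2}^2\,du\le\mathbb E|F|^2\le1$. We obtain

$$e^{-7k/\theta}\le\int\|\alpha_u\|_{L^1}^2\,du=\mathbb E\big[\mathbf 1_\Omega(X)\mathbf 1_\Omega(X')\,|F(X)|\,|F(X')|\,K(F(X),F(X'))\big].$$

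Pairs with $|F(X)-F(X')|>7R$ contribute at most $e^{-49k/\delta^2}\le e^{-8k/\theta}$. The remaining pairs therefore contribute at least $e^{-8k/\theta}$. Since $\mathbb E|F(X)|^2|F(X')|^2\le1$, Cauchy–Schwarz proves (12).

*Step 3: covering one scale.* By (12), there is a ball of radius $7R$ in $\mathbb R^p$ whose preimage meets $\Omega$ in $\gamma$-measure at least $e^{-16k/\theta}$.

Start from $\Omega=\{r\le R,\ |F|>6R\}$ and repeatedly remove such preimages. The removed sets are disjoint. So after at most $e^{16k/\theta}$ steps, the remainder satisfies $\mathbb E|F|^2\mathbf 1_\Omega<e^{-k}$.

*Step 4: combining scales.* Let $J=3(d+L)$. Apply Step 3 with $R=2^jb$ for $0\le j\le J$. Let $\mathcal C$ consist of the origin and the centres of all the balls. Then

$$|\mathcal C|\le1+(J+1)e^{48kdL},$$

which is the required size.

If $r(x)\le2^Jb$, use the least scale $R\ge r(x)$, so that $R\le2r(x)$. Then $\operatorname{dist}(F(x),\mathcal C)\le14r(x)$ unless $x$ lies in the remainder for that scale. At every point we also have $\operatorname{dist}(F(x),\mathcal C)\le|F(x)|$. Therefore

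$$\mathbb E\operatorname{dist}(F,\mathcal C)^2\le196\cdot56\,b^2+(J+1)e^{-k}+\mathbb E|F|^2\mathbf 1_{\{r>2^Jb\}} .$$

The middle term is at most $Cde^{-2L}$. By Markov's inequality and (9), the last term is at most $\sqrt{56}\cdot3^d\,2^{-J}\le Ce^{-2L}$. □

*Proof of Theorem 4.1.* Apply Proposition B.1 to the polynomial in (7). By (2) and $de^{-2L}\le\epsilon^2$, the resulting set satisfies

$$q:=\big(\mathbb E\operatorname{dist}(\boldsymbol H,\mathcal C)^2\big)^{1/2}\le C(\tau_N(\boldsymbol H)+\epsilon).$$

This proves statement 1. Let $a(\boldsymbol x)$ be a point of $\mathcal C$ nearest to $\boldsymbol H(\boldsymbol x)$, with ties broken in a fixed order.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal C$, followed by a matrix with $M$ rows and independent $N(0,1/M)$ entries. For fixed $y\in\operatorname{span}\mathcal C$, the chi-square tail bound gives $\mathbb P(|\Pi y|<|y|/2)\le e^{-cM}$. If $M\ge C\log|\mathcal C|$, each of the following fails with probability at most $1/4$:

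$$|\Pi(a-a')|\ge\tfrac12|a-a'|\ \text{ for all }a,a'\in\mathcal C,\qquad\|\Pi(\boldsymbol H-a(\boldsymbol x))\|\le2q,\qquad\|\Pi\boldsymbol H\|\le2 .$$

The first claim is a union bound, and the other two follow from Markov's inequality. Fix a $\Pi$ satisfying all three.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. So there is a $2$-Lipschitz $\mathcal D$ with $\mathcal D(\Pi a)=a$ on $\mathcal C$. Then $\|\boldsymbol H-\mathcal D(\Pi\boldsymbol H)\|\le5q$ and $\kappa\le4$. This proves statement 2, and Proposition 3.1 gives (3). □

## C Inverse approximation

The first lemma says that inputs with a large Jacobian tail are rarely mapped into any given small ball.

**Lemma C.1.** *Let $F:\mathbb R^n\to\mathbb R^p$ be a polynomial map of degree at most $m$, where $m\ge1$. For all $a\in\mathbb R^p$, $R>0$ and integers $k\ge1$,*

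$$\gamma\big\{|F-a|\le R,\ \operatorname{tail}_k(DF)\ge1000\,mR\big\}\le(2e)^{-k}.$$

*Proof.* Let $A$ be an $n\times(k+1)$ standard Gaussian matrix. Let $\Pi$ be an independent $k\times p$ matrix with independent $N(0,1/k)$ entries. Define $f(u)=\Pi(F(Au)-a)$ on the unit sphere $\mathbb S^k$.

By Bézout's theorem, a square polynomial system has no more nondegenerate solutions than the product of its degrees. So each value of $f$ has at most $2m^k$ preimages on the sphere at which $\det df\neq0$. The area of $\mathbb S^k$ is at least twice the volume of the unit $k$-ball. By the area formula, the average of $\mathbf 1_{\{|f|\le5R\}}|\det df|$ over the sphere is therefore at most $(5mR)^k$.

For fixed $u$, the vector $Au$ is standard Gaussian and independent of the restriction of $A$ to $u^\perp$. Taking expectations gives

$$\mathbb E\big[\mathbf 1_{\{|\Pi(F(X)-a)|\le5R\}}\,|\Delta_X|\big]\le(5mR)^k,\qquad\Delta_x=\det(\Pi\,DF(x)\,A'),\tag{13}$$

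where $A'$ is an independent $n\times k$ standard Gaussian matrix.

Fix $x$ with $|F(x)-a|\le R$, and let $\sigma_j$ be the singular values of $DF(x)$. Rotation invariance and Cauchy–Binet give

$$\mathbb E\Delta_x^2=\frac{k!}{k^k}\sum_{j_1,\dots,j_k\text{ distinct}}\sigma_{j_1}^2\cdots\sigma_{j_k}^2\ \ge\ e^{-k}\operatorname{tail}_k(DF(x))^{2k}.$$

Since $\Delta_x$ is a Gaussian polynomial of degree $2k$, Hölder's inequality and hypercontractivity give

$$\mathbb E|\Delta_x|\ge\|\Delta_x\|_{L^2}^3/\|\Delta_x\|_{L^4}^2\ge9^{-k}\|\Delta_x\|_{L^2}.$$

By Gaussian concentration, $|\Pi(F(x)-a)|>5R$ has probability at most $e^{-8k}$. So, conditionally on $X=x$, the expectation in (13) is at least

$$(9^{-k}-e^{-4k})\,\|\Delta_x\|_{L^2}\ge\tfrac12\big(\operatorname{tail}_k(DF(x))/15\big)^k .$$

The measure in the statement is thus at most $2\,(75/1000)^k\le(2e)^{-k}$. □

**Lemma C.2.** *Let $F$ be as in Lemma C.1, regarded as a target. Let $\widehat{\boldsymbol H}$ be a factorisation of size $N$ with stability constant $\kappa$. For every integer $L\ge2$,*

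$$\tau_{8N(m+L)}(F)\le Cm\Big(\|F-\widehat{\boldsymbol H}\|+e^{-L}\big(\|DF\|_{L^2}+\kappa\big)\Big).$$

*Proof.* By homogeneity, assume $\|DF\|_{L^2}+\kappa=1$. Rescale the code so that $\mathcal D$ is $1$-Lipschitz and $\mathbb E|\mathcal E|^2\le1$. Put $k=8N(m+L)$ and $\eta=e^{-L}$.

The ball of radius $e^{2(m+L)}$ in $\mathbb R^N$ has an $\eta$-net of size at most $(3e^{2m+3L})^N\le2^k$. Let $\mathcal C$ be the image of this net under $\mathcal D$, projected onto $\mathbb R^p$. Write $r=\operatorname{dist}(F,\mathcal C)$.

Let $\Omega$ be the union of the following events:

- $|\mathcal E|>e^{2(m+L)}$;
- $|DF|>2^k\eta$;
- $r\le2^j\eta$ and $\operatorname{tail}_k(DF)\ge1000\,m\,2^j\eta$, for some $0\le j\le k$.

By Markov's inequality, Lemma C.1 and a union bound over $\mathcal C$,

$$\mathbb P(\Omega)\le e^{-4(m+L)}+4^{-k}e^{2L}+(k+1)e^{-k}\le3e^{-4(m+L)}.$$

Outside $\Omega$ we have

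$$r\le|F-\widehat{\boldsymbol H}|+\eta\qquad\text{and}\qquad\operatorname{tail}_k(DF)\le1000\,m\,(2r+\eta).$$

When $r\le2^k\eta$, the second bound follows by taking the least $j$ with $r\le2^j\eta$. When $r>2^k\eta$, it follows from $|DF|<r$.

On $\Omega$, inequality (9) gives $\mathbb E|DF|^2\mathbf 1_\Omega\le\sqrt3\cdot3^me^{-2(m+L)}\le\eta^2$. Adding the two contributions proves the lemma. □

*Proof of Theorem 4.2.* Take $F$ from (7). We lower its degree by fixing most of the noise. Write

$$\boldsymbol x=\sqrt{1-1/d}\;\boldsymbol x'+\boldsymbol w/\sqrt d,$$

where $\boldsymbol x'$ and $\boldsymbol w$ are independent white noises. For fixed $\boldsymbol x'$, regard $F$ and $\widehat{\boldsymbol H}$ as functions $F_{\boldsymbol x'}$ and $\widehat{\boldsymbol H}_{\boldsymbol x'}$ of $\boldsymbol w$. The latter is a factorisation of size $N$, whose stability constant satisfies $\mathbb E\kappa_{\boldsymbol x'}^2=\kappa^2$. For every $k$, the chain rule gives $\mathbb E\,\tau_k(F_{\boldsymbol x'})^2=\tau_k(F)^2/d$.

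Replacing $\boldsymbol w$ by a $\varrho$-correlated copy replaces $\boldsymbol x$ by a $(1-1/d+\varrho/d)$-correlated copy. Therefore

$$\sum_i\varrho^i\,\mathbb E\|F_{\boldsymbol x'}^{(i)}\|^2=\sum_{j\le d}(1-1/d+\varrho/d)^j\,\|F^{(j)}\|^2 .$$

Comparing coefficients gives $\mathbb E\|F^{(i)}_{\boldsymbol x'}\|^2\le\binom di d^{-i}\le1/i!$.

Let $\bar F_{\boldsymbol x'}$ be the truncation of $F_{\boldsymbol x'}$ to degree $2L$. Then

$$\mathbb E\|F_{\boldsymbol x'}-\bar F_{\boldsymbol x'}\|_1^2\le\sum_{i>2L}\frac{1+i}{i!}\le Ce^{-2L},\qquad\mathbb E\|D\bar F_{\boldsymbol x'}\|_{L^2}^2\le1 .$$

Apply Lemma C.2 with $m=2L$ to $\bar F_{\boldsymbol x'}$ and $\widehat{\boldsymbol H}_{\boldsymbol x'}$. Taking $L^2$ norms in $\boldsymbol x'$ and using (2),

$$d^{-1/2}\,\tau_{24NL}(F)\le CL\big(\|F-\widehat{\boldsymbol H}\|+(1+\kappa)e^{-L}\big).$$

Now (5) follows from (2), (7) and $e^{-L}\le\epsilon$. □

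## D Smooth and finitely smooth targets

*Proof of Theorem 4.3.* For $s>1$,

$$\Big\|\sum_{j>d}\boldsymbol H^{(j)}\Big\|_1\le d^{-(s-1)/2}\,\|\boldsymbol H\|_s .\tag{14}$$

Take $\epsilon=N^{-A-1}$ and $d=d_\epsilon(\boldsymbol H)$. Since (14) holds for every $s$, we have $d=N^{o(1)}$ and $L=O(\log N)$. For an analytic target, $d=O(\log N)$.

Substituting into (3) and (5) gives (6) and its analytic version, because $e_N$ and $\tau_N$ are nonincreasing. For the equivalence of rates, take $A>\alpha$ and let $\eta\to0$. □

*Proof of Proposition 4.1.* Constants in this proof may depend on $s$ and $\Lambda$.

For the upper bound, use (14) and Theorem 4.1 with $N=1$ and $\epsilon=d^{-(s-1)/2}$. A code of size $Cd\log^2d$ then has error at most $Cd^{-(s-1)/2}$.

*Step 1: a building block for the lower bound.* Let $n=2^m$ with $m$ large, and define $t$ by $\mathbb P(\xi_1>t)=1/n$. Standard Gaussian tail estimates give $1\le t^2\le2m$ and $\mathbb P(\xi_1>t-2/t)\le C/n$.

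Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With orthonormal vectors $u_{m,i}\in\mathcal Y$, put

$$B_m=\sum_{i=1}^n\chi\big(t(\xi_i-t)\big)\prod_{1\le l\le n,\ l\ne i}\Big(1-\chi\big(t(\xi_l-t)+1\big)\Big)\,u_{m,i}.$$

At most one coefficient is nonzero at any point. The coefficients are nonnegative, so their gradients vanish wherever they do. Hence $DB_m$ has rank at most one.

A partial derivative of order $a$ of the $i$th coefficient is bounded by $C_at^a$. It vanishes unless $\xi_i$ and all differentiated coordinates exceed $t-2/t$. If $\ell$ distinct coordinates are involved, this event has probability at most $(C/n)^\ell$, and there are at most $C_an^\ell$ such terms. It follows that $\|B_m\|_s\le Cm^{s/2}$.

Finally, $B_m=u_{m,i}$ on the event

$$\Omega_{m,i}=\{\xi_i>t,\ \ \xi_l<t-2/t\text{ for all other }1\le l\le n\}.$$

These $n$ events are disjoint and have equal probabilities, each at least $c/n$.

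*Step 2: the target.* Choose smooth functions $\psi_j:\mathbb R\to[0,1]$ supported in $(1/(j+1),1/j)$, equal to one on the middle third, with $|\psi_j^{(a)}|\le C_aj^{2a}$. Set

$$\boldsymbol H=\sum_{j\ge j_0}a_j\,\psi_j(\xi_0)\,B_{2^j},\qquad a_j=2^{-js/2}j^{-2s-2}.$$

The $j$th term has $\|\cdot\|_s$-norm at most $Cj^{-2}$, so $\|\boldsymbol H\|_s\le1$ for large $j_0$. There is still at most one nonzero coefficient at each point, so $\tau_1(\boldsymbol H)=0$.

*Step 3: counting.* Let $m=2^j$. The event $\{\psi_j(\xi_0)=1\}\cap\bigcup_i\Omega_{m,i}$ has probability $p_j\ge cj^{-2}$. On this event, $\boldsymbol H$ is uniform over $2^m$ points at mutual distance $\sqrt2\,a_j$.

Suppose a factorisation of size $N$ with $\kappa\le\Lambda$ has error at most $a_j\sqrt{p_j}/8$. Normalise its decoder to be $1$-Lipschitz. By Markov's inequality, outside an event of probability $p_j/2$,

$$|\boldsymbol H-\widehat{\boldsymbol H}|\le a_j/4\qquad\text{and}\qquad|\mathcal E|\le2\Lambda/\sqrt{p_j}.$$

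So at least half of the $2^m$ points lie within $a_j/2$ of the decoded image of an $(a_j/4)$-net of that ball. Each net point serves at most one of them. Thus

$$2^{m-1}\le\Big(1+\frac{16\Lambda}{a_j\sqrt{p_j}}\Big)^N,\qquad\text{and so}\qquad2^j\le CNj .$$

For large $N$, this fails at the least $j$ with $2^j\ge N\log^2N$. For that $j$, we get $e_N\ge a_j\sqrt{p_j}/8\ge N^{-s/2-o(1)}$. □

## E Recurrent states

*Proof of Corollary 4.1.* Apply Theorem 4.1(1) to each $K_t$. Let $c_t(x_{\le t})$ be the index of the nearest codeword, and let $q_t\le C(\tau_N(K_t)+\epsilon)$ be the rounding error.

Let $P_t$ be conditional expectation given $(c_t,x_{>t})$. A codeword evaluated at $x_{>t}$ is a function of these variables, so

$$\sum_{u>t}\|(I-P_t)H_u\|^2\le q_t^2 .\tag{15}$$

For each $t$ and each index $i$, independently draw a representative past $z_t(i)$ from the law of $x_{\le t}$ given $c_t=i$. Indices of probability zero receive arbitrary representatives, and $z_0$ is empty. Define

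$$h_t=c_t\big(z_{t-1}(h_{t-1}),x_t\big),\qquad o_t=H_t\big(z_{t-1}(h_{t-1}),x_t\big).$$

The sequences $(z_t(h_t),x_{>t})$ form a Markov chain that starts at $x$ and preserves the Gaussian law. Its $t$th transition operator is $P_t$. Hence

$$\mathbb E(y_u-o_u)^2=2S,\qquad S=\langle H_u,\ H_u-P_{u-1}\cdots P_1H_u\rangle .$$

Put $\phi_0=H_u$, $\phi_t=P_t\phi_{t-1}$ and $w_t=\phi_{t-1}-\phi_t$. Since the $P_t$ are orthogonal projections,

$$S=\sum_{t<u}\langle(I-P_t)H_u,\ w_t\rangle,\qquad\sum_{t<u}\|w_t\|^2=\|\phi_0\|^2-\|\phi_{u-1}\|^2\le2S .$$

Cauchy–Schwarz gives $S\le2\sum_{t<u}\|(I-P_t)H_u\|^2$. Summing over $u$ and using (15), the total error is at most $4\sum_tq_t^2$ on average over the representatives. Some fixed choice of representatives therefore achieves this bound. □
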